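# Detecting causal links in nonlinear time series with hidden drivers: sharp sample sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consistency theorem for the causal discovery method PCMCI concerns infinite data. It assumes Causal Sufficiency, Faithfulness, the Causal Markov Condition and stationarity. Here we prove a finite-sample theorem that uses none of these four assumptions. It covers sparse nonlinear systems with additive Gaussian noise, to which hidden drivers add inputs with arbitrary dependence across variables and times. With probability $1-\alpha$, a test on residuals reports no false link. On data with sub-Gaussian empirical tails, it finds the links of strength $\kappa$ among $N$ series from $e^{CL(\kappa)}\log(N/\alpha)$ time steps. We determine the optimal $L(\kappa)$, up to constant factors, for general nonlinear links, for all links under bounded hidden inputs, and for nonlinear links of a given shape. For many common shapes the sample size is polynomial in $1/\kappa$.

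## Introduction

Does one climate index drive another, or do both respond to a process that nobody has measured? If the record can settle this, how long must it be? Hidden drivers are the rule in complex systems, and little is usually known about their number, memory or distribution.

Runge et al. [1] introduced PCMCI to reconstruct lagged causal networks from large time series datasets. Their main theorem states that PCMCI returns the true graph when its conditional independence tests make no errors. The theorem requires that all common drivers are observed, that the process is stationary and Markov with respect to its graph, and that effects never cancel. They point out that it gives no rate of convergence. No uniform rate exists under these assumptions [2], and the standard remedy is a lower bound on all nonzero partial correlations [3].

Later methods admit contemporaneous links [4] or hidden confounders [5–7]. They retain a form of Faithfulness and are proved correct for error-free tests. With hidden confounders they return an equivalence class, which often leaves open whether a direct link exists.

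Structural assumptions can resolve more. Nonlinear additive models identify links that are not themselves confounded [8, 9], and some confounded links when the surrounding graph is suitable [10]. The results closest to ours allow confounded links by restricting the law of the confounder. Li, Shen and Pan [11] assume jointly Gaussian errors and sublinear mechanisms. Burauel, Eberhardt and Besserve [12], building on [13], assume a discrete confounder and piecewise affine mechanisms. To our knowledge, none of these works gives a sample size that is uniform over the law of the hidden drivers.

We give such a sample size for a single trajectory, with no mixing condition, and prove matching lower bounds.

## Causal discovery

### Motivating example

Let $Z,\eta,\eta'$ be independent standard Gaussian white noises, with $Z$ unobserved, and set

$$X_t=\sqrt\kappa\,Z_t+\eta_t,\qquad Y_t=\kappa X_{t-1}-\sqrt\kappa(1+\kappa)Z_{t-1}+\eta'_t .$$

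The series $X$ and $Y$ are independent, so PCMCI misses the link. If the term $\kappa X_{t-1}$ is deleted, they become dependent and PCMCI reports a false link.

This cancellation is exact because the link is linear and $Z$ is Gaussian. For a nonlinear link, or for bounded $Z$, a hidden driver can hide or imitate the link only approximately. The accuracy of the best imitation determines the sample size.

### Mixture test approach

We consider the model

$$X^j_t=f_j(\mathbf X_{t-1},\dots,\mathbf X_{t-p})+H^j_t+\sigma_j\eta^j_t, \tag{1}$$

where $p$ is the maximum lag and $\eta$ is standard Gaussian white noise. The hidden input $H$ is any process independent of $\eta$. The graph $\mathcal G$ records the arguments on which each $f_j$ depends. For $H=0$ this is the additive-noise model of [1] with Gaussian noise.

The residuals of the true mechanism $f$ may be dependent in any way. Over a time window, however, their joint law given the earlier past is a Gaussian location mixture. We test this property for each candidate mechanism and report the links shared by all candidates that pass. Intersecting accepted models is an idea from invariant causal prediction [14].

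## Results

### Theoretical properties of the mixture test

With probability at least $1-\alpha$ the method reports no false link, whatever the sample size $T$. Its power requires a tail condition that can be checked on the data. A link of strength $\kappa$ is then found once

$$T\ge e^{C L(\kappa)}\log(N/\alpha)$$

(Theorem 1). No method recovers the graph uniformly from fewer than $e^{cL(\kappa)}\log(N/\alpha)$ time steps (Theorem 2).

| Case | Hidden inputs | Links | $L(\kappa)$ |
|---|---|---|---|
| A | arbitrary | nonlinear beyond what intermediate residuals explain | $\kappa^{-2}$ |
| B | bounded | all, including linear links | $\kappa^{-1}\log(1/\kappa)$ |
| C | arbitrary | $\kappa g(x)$ plus an affine term, at the source's first nonlinear lag | $\log(1/\kappa)+r_g(\kappa)^2$ |

Here $r_g(\kappa)$ is the largest radius $r$ such that $|\kappa g|\le r$ on the complex disc $|z|\le r$. The nonlinearity condition of case A cannot be avoided when the hidden inputs are unrestricted (Theorem 3).

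### Examples of link shapes

For $\tanh x$, the logistic function and $x/(1+x^2)$, each minus its tangent at zero, complex poles keep $r_g$ bounded. The two nonlinear couplings in the experiments of [1] have $r_g^2\asymp\log(1/\kappa)$. In case C the optimal length for all these shapes is therefore $\kappa^{-\Theta(1)}\log(N/\alpha)$. For $\sin x-x$ it is $e^{\Theta(\log^2(1/\kappa))}\log(N/\alpha)$. The worst case in A is a link that is quadratic over a wide range.

## Discussion and conclusion

Within model (1), the consistency theorem of [1] can be replaced by a uniform guarantee that tolerates hidden drivers, cancellations and nonstationarity. Link strength is defined through $f$ alone, so no observed dependence has to be bounded away from zero. The number of series enters only logarithmically.

The theorem of [1] also covers discrete variables and non-additive noise, which ours does not. Our hidden inputs must enter additively and cannot respond to the observed noise. The mixture test is an exhaustive search, and we make no claim of computational efficiency. The upper and lower bounds agree up to the constant in the exponent, which in the upper bound grows quickly with the in-degree and the maximum lag.

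## Materials and Methods

Definitions and proofs follow in the Supplementary Material. The main step is a sharp stability estimate for triangular maps between Gaussian mixtures. Continuing transforms to a disc of radius $\sqrt{\log(1/\varepsilon)}$ goes back to Sapogov's stability form of Cramér's theorem [15]. Case B uses extreme outcomes to separate a shift from confounding, as do [16, 17]. Its lower bound uses Gauss quadrature as in [18].

---

# Supplementary Material

## S1 Causal discovery

Fix integers $d,p\ge1$ and a number $K\ge1$. Let $N\ge2$ and $0<\alpha\le1/100$. Positive constants such as $C,c,\gamma,\kappa_0$ depend only on $d,p,K$, and on $g$ in case C. They may change from line to line.

### S1.1 Model and link strength

**Definition 1 (Model and time series graph).** Let $\mathcal F$ be the set of mechanisms $f=(f_1,\dots,f_N)$ such that each $f_j:\mathbb R^{Np}\to\mathbb R$ is $K$-Lipschitz, depends on at most $d$ coordinates and has $|f_j(0)|\le K$. A *model* satisfies (1) for $t>p$, with $f\in\mathcal F$ and $\sigma_j\in[1/K,K]$. The $\eta^j_t$, $t>p$, are iid standard normal and jointly independent of $(\mathbf X_1,\dots,\mathbf X_p,H)$. The link $X^i_{t-\tau}\to X^j_t$ belongs to $\mathcal G=\mathcal G(f)$ if $f_j$ depends on $x^i_{t-\tau}$.

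We observe $\mathbf X_1,\dots,\mathbf X_T$. The data satisfy the *tail condition* if

$$\frac1T\#\{t:|X^j_t|>r\}\le2e^{-r^2/K^2}+K\sqrt{\frac{\log(N/\alpha)}T}\qquad\text{for all }j\text{ and }r>0. \tag{S1}$$

For example, a stationary ergodic process with $\mathbb E\exp((X^j_t)^2/K^2)<2$ almost surely satisfies (S1) for all large $T$.

For a path $x$, write $e_t(x)=x_t-f(x_{t-1},\dots,x_{t-p})$ for the residual vector. Given a link $X^i_{t-\tau}\to X^j_t$, let $\operatorname{osc}(F)$ be the supremum of $|F(x)-F(\tilde x)|$ over paths with entries in $[-K,K]$ that differ only in $x^i_{t-\tau}$.

A *shape* is a Lipschitz function $g:\mathbb R\to\mathbb R$, not identically zero, with $g(0)=g'(0)=0$. We also require $g=g_1/g_2$, where $g_1,g_2$ are entire, $g_2(0)\ne0$, and both are bounded by $e^{C_g(1+|z|^2)}$ for some $C_g$. Put

$$r_g(\kappa)=\sup\{r>0: g\text{ has no pole and }\kappa|g|\le r\text{ on }|z|\le r\}.$$

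**Definition 2 (Link conditions).** The link has strength $\kappa$ in case A, B or C if the corresponding condition holds.

- **(A)** $\operatorname{osc}\big(f_j+\sum_{k=1}^\tau a_k\cdot e_{t-k}\big)\ge\kappa$ for all $a_1,\dots,a_\tau\in\mathbb R^N$.
- **(B)** $\operatorname{osc}(f_j)\ge\kappa$, and all hidden inputs lie in $[-K,K]$.
- **(C)** For each $l<\tau$, every mechanism is affine in $x^i_{t-l}$ when its other arguments are fixed. For some values of its other arguments in $[-K,K]$, $f_j$ equals $\kappa g(x^i_{t-\tau})$ plus an affine function of $x^i_{t-\tau}$.

Suppose the mechanisms are sums of univariate link functions. Then (A) measures the distance of the link function from the span of $1$, $x$ and the functions through which $X^i$ acts at shorter lags.

### S1.2 Causal discovery method

A *mixture* is the law of $H+D\eta$, where $\eta$ is standard normal and independent of $H$, and $D$ is diagonal with entries in $[1/K,K]$. In case B we also require $|H|_\infty\le K$.

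Put $m=(2d+1)^{2p+1}$ and $n=T-3p$. Let $J$ be the largest positive integer with $n\ge C_0J^{6m+3}\log(N/\alpha)$, where $C_0\ge1$ is fixed in Lemma 1. A *cell* is a half-open cube of the grid of mesh $1/J$ with all coordinates in $[-J,J)$.

A node $(i,l)$, $0\le l\le3p$, stands for $X^i_{t-l}$. A *pattern* consists of a nonempty set $V$ of nodes with $l\le2p$ and a set $U$ of nodes with $l>2p$, such that $|U|+|V|\le m$. For $3p<t\le T$, let $W_t$ collect the observations at $U$. Let $E'_t$ collect the residuals at $V$ under a candidate $f'\in\mathcal F$.

The candidate *passes* if, for every pattern and every cell $A\subset\mathbb R^U$, some mixture $Q_A$ satisfies

$$\big|\#\{t:W_t\in A,\ E'_t\in B\}-\#\{t:W_t\in A\}\,Q_A(B)\big|\le nJ^{-3m-1} \tag{S2}$$

for all cells $B\subset\mathbb R^V$. The estimate $\widehat{\mathcal G}$ is the intersection of $\mathcal G(f')$ over all passing candidates. It is empty if $J$ does not exist or no candidate passes. The method uses neither $\kappa$ nor $g$.

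## S2 Properties of the mixture test

### S2.1 Consistency

**Theorem 1 (Uniform consistency).** *For every model and every $T$, the following hold together with probability at least $1-\alpha$.*

1. *$\widehat{\mathcal G}\subseteq\mathcal G$.*
2. *If the data satisfy (S1), $0<\kappa\le\kappa_0$ and $T\ge e^{CL(\kappa)}\log(N/\alpha)$, then $\widehat{\mathcal G}$ contains every link of strength $\kappa$.*

*Here $L(\kappa)=\kappa^{-2}$ in case A, $L(\kappa)=\kappa^{-1}\log(1/\kappa)$ in case B, and $L(\kappa)=\log(1/\kappa)+r_g(\kappa)^2$ in case C.*

The proof takes five lemmas. The first two reduce it to a statement about mixtures.

**Lemma 1.** *If $C_0$ is large enough, the true mechanism passes with probability at least $1-\alpha$.*

*Proof.* Write $E_t=H_{V,t}+D\eta_{V,t}$ for its residuals, and let $Q_t=\mathcal N(H_{V,t},D^2)$. Take $Q_A$ to be the average of $Q_t$ over the times with $W_t\in A$, or any mixture if there are none. The left side of (S2) is the absolute value of

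$$\sum_t\mathbf 1\{W_t\in A\}\big(\mathbf 1\{E_t\in B\}-Q_t(B)\big).$$

Let $\mathcal H_s$ be generated by all of $H$, the initial values and the noise up to time $s$. The summand at $t$ lies in $[-1,1]$, is $\mathcal H_t$-measurable and has mean zero given $\mathcal H_{t-2p-1}$. Apply Azuma's inequality to each residue class modulo $2p+1$. It shows that (S2) fails with probability at most $C\exp(-cnJ^{-6m-2})\le C\exp(-cC_0J\log(N/\alpha))$. There are at most $(CNJ^2)^m$ inequalities, so a union bound finishes the proof. ∎

A *shear* of $\mathbb R^\ell$ is a map $\Phi(y)_v=y_v+\delta_v(y_1,\dots,y_{v-1})$. It preserves volume. For $\ell\le m$, call it *$\Omega$-invisible* if:

- each $\delta_v$ is $C$-Lipschitz and $|\delta_v(0)|\le C$;
- there are mixtures $Q,Q'$, both with $\mathbb Ee^{c|H|^2}\le C$, such that $d_{\rm BL}(\Phi_\#Q,Q')\le e^{-\Omega^2}$.

Here $\Phi_\#Q$ is the image law and $d_{\rm BL}$ is the bounded Lipschitz distance.

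Given $f,f'$ and $j$, let $V$ consist of $(j,0)$ and its ancestors of lag at most $2p$ in $\mathcal G(f)\cup\mathcal G(f')$. Let $U$ consist of the remaining parents of these nodes. This is a pattern, since each node has at most $2d$ parents and each step increases the lag. Order $V$ from past to present and put $\ell=|V|$.

For fixed values $w$ at $U$, the residual maps $e(w,\cdot)$ and $e'(w,\cdot)$ are shears of $\mathbb R^V$. So is $\Phi_w=e'(w,\cdot)\circ e(w,\cdot)^{-1}$. It is $C$-Lipschitz jointly in $w$ and its argument, and $|\Phi_0(0)|\le C$. Moreover

$$E'_t=\Phi_{W_t}(E_t),\qquad \delta_\ell\big(e(w,x)_{<\ell}\big)=f_j(x)-f'_j(x). \tag{S3}$$

**Lemma 2.** *Suppose that $f$ and $f'$ pass, (S1) holds and $J\ge C$. Then $\Phi_w$ is $\Omega$-invisible for some $|w|\le C$, with $\Omega^2=\frac12\log J$.*

*Proof.* Let $M_t$ be the largest absolute observation at $U\cup V$, and put $\psi_t=\min(e^{M_t^2/(2K^2)},J)$. By (S1), the time average of $\psi_t$ is at most

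$$C\Big(1+\int_1^J(2s^{-2}+K/J)\,ds\Big)\le C_1 .$$

Group the times by the grid cube containing $W_t$. Groups with average at most $2C_1$ contain at least half of the times. Since $J>2C_1$, their cubes lie in a ball of radius $C$. Hence one such cell $A$ contains a fraction at least $cJ^{-m}$ of the times. Fix $w\in A$.

Let $\nu,\nu'$ be the empirical laws of $E_t,E'_t$ over these times. Both integrate $\min(e^{c|y|^2},J)$ to at most $C$, and so put mass at most $C/J$ outside the cells. Summing (S2) gives $\sum_B|\nu(B)-Q_A(B)|\le C/J$. We can thus couple $\nu$ and $Q_A$ to fall in the same cell except with probability $C/J$. It follows that $d_{\rm BL}(\nu,Q_A)\le C/J$ and, with smaller $c$, that $\int\min(e^{c|y|^2},J)\,dQ_A\le C$.

Given $H$, we have $|H+D\eta|\ge|H|$ with probability at least $1/2$. So the mixing variable of $Q_A$ has $\mathbb E\min(e^{c|H|^2},J)\le C$. Condition it on $e^{c|H|^2}\le J$. This changes the law by at most $C/J$ in total variation and gives a mixture $Q$ with $\mathbb Ee^{c|H|^2}\le C$.

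Construct $Q'$ from $\nu'$ in the same way. By (S3), $d_{\rm BL}((\Phi_w)_\#\nu,\nu')\le C/J$. Therefore $d_{\rm BL}((\Phi_w)_\#Q,Q')\le C/J\le e^{-\Omega^2}$. ∎

**Transforms.** For the next three lemmas, fix an $\Omega$-invisible shear with $\Omega\ge C$. Let $q_v,q'_v$ be the densities of the first $v$ coordinates under $Q,Q'$. The function $\Delta=q_v-q'_v\circ\Phi_{\le v}$ is bounded and Lipschitz with constants $C$. Testing against $\Delta\circ\Phi_{\le v}^{-1}$ gives $\int\Delta^2\le Ce^{-\Omega^2}$. The Lipschitz bound gives $\int\Delta^2\ge c\|\Delta\|_\infty^{v+2}$, so $\|\Delta\|_\infty\le e^{-c\Omega^2}$.

Let $\varphi$ be the density of $(D\eta)_{<v}$, extended to complex arguments, and define

$$F_v(y,\omega)=\mathbb E\big[\varphi(y-H_{<v})\,e^{\omega H_v+D_{vv}^2\omega^2/2}\big],\qquad y\in\mathbb C^{v-1},\ \omega\in\mathbb C .$$

Define $G_v$ likewise from $Q'$. These functions are entire. They and their first derivatives are bounded by $e^{C(1+|y|^2+|\omega|^2)}$. For real $y$ we have $F_v(y,\omega)=\int q_v(y,s)e^{\omega s}ds$ and $e^{-C(1+|y|^2)}\le F_v(y,0)\le C$. Also for real $y$,

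$$\big|G_v(\Phi_{<v}(y),\omega)-e^{\omega\delta_v(y)}F_v(y,\omega)\big|=\Big|e^{\omega\delta_v(y)}\!\int\Delta(y,s)e^{\omega s}ds\Big|\le e^{-c\Omega^2+C(1+|y|^2+|\omega|^2)}. \tag{S4}$$

The last step uses $|\Delta|\le\|\Delta\|_\infty^{1/2}(q_v+q'_v\circ\Phi_{\le v})^{1/2}$ and $q_v(y,s),q'_v(y,s)\le Ce^{-cs^2}$.

Call a function of real $x$ and complex $\omega$ *negligible* if, for some constant $c$, it is at most $e^{-c\Omega^2}$ in modulus for $|x|,|\omega|\le c\Omega$. This property survives multiplication by anything bounded by $e^{C(1+x^2+|\omega|^2)}$. By Cauchy's estimate it also survives $\partial_\omega$, for functions entire in $\omega$.

Fix a line $y(z)=y_0+zb$, where $y_0,b\in\mathbb R^{\ell-1}$ have norm at most $C$. Put $P_v(z)=F_v(y_{<v}(z),0)$ and $P=c\prod_vP_v$, with $c$ chosen so that $0<P\le1$ on $\mathbb R$. Then $P(0)\ge c$ and $|P(z)|\le e^{C(1+|z|^2)}$. Define

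$$\mathcal D_\rho=\{z\in\mathbb C:|z|\le\rho,\ |P(z)|\ge e^{-\rho^2}\}.$$

**Lemma 3 (Propagation of smallness).** *Let $\Lambda$ be holomorphic off the zeros of $P$. Suppose $|\Lambda|\le e^{C_1\Omega^2}$ on $\mathcal D_{\gamma\Omega}$ and $|\Lambda|\le e^{-c_1\Omega^2}$ on $[-\gamma\Omega,\gamma\Omega]$. Then $|\Lambda|\le e^{-c_1\Omega^2/4}$ on $\mathcal D_{\gamma'\Omega}$, for a constant $\gamma'>0$ that does not depend on $\Lambda$.*

*Proof.* Put $k=(C_1+c_1)/\gamma^2$. On $\mathcal D_{\gamma\Omega}$ let

$$u=\max\big(0,\ \log|\Lambda|+k\log|P|+c_1\Omega^2\big),$$

and let $u=0$ on the rest of the disc $|z|\le\gamma\Omega$. By the choice of $k$, $u$ vanishes where $|P|=e^{-\gamma^2\Omega^2}$. Hence $u$ is continuous and subharmonic in the whole disc. It vanishes on the real diameter and is at most $C\Omega^2$.

In each half-disc, the harmonic measure of the arc at $z$ is at most $C|z|/(\gamma\Omega)$. So $u\le c_1\Omega^2/2$ for $|z|\le\gamma'\Omega$ if $\gamma'$ is small. On $\mathcal D_{\gamma'\Omega}$ this gives $\log|\Lambda|\le(-c_1/2+k\gamma'^2)\Omega^2$. Decrease $\gamma'$ until $k\gamma'^2\le c_1/4$. ∎

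**Lemma 4 (Continuation).** *For each $v$ there is a function $h_v$, holomorphic off the zeros of $P$, such that $h_v(x)-\delta_v(y_{<v}(x))$ is negligible and*

$$|h_v|\le C\rho\quad\text{on }\mathcal D_\rho\quad\text{for all }1\le\rho\le\gamma\Omega .$$

*Proof.* Assume the claim for all indices below $v$. Put $Y(z)=(y_u(z)+h_u(z))_{u<v}$ and

$$F(z,\omega)=F_v(y_{<v}(z),\omega),\quad G(z,\omega)=G_v(Y(z),\omega),\quad h_v(z)=\frac{\partial_\omega G(z,0)-\partial_\omega F(z,0)}{P_v(z)} .$$

For real $z$, (S4) and the induction hypothesis show that $G-e^{\omega\delta_v}F$ is negligible. Differentiating at $\omega=0$ shows that $h_v-\delta_v$ is negligible. Hence so are

$$\Lambda_0=G(z,0)-F(z,0),\qquad\Lambda_1=F\,\partial_\omega G-G\,\partial_\omega F-h_vFG .$$

On $\mathcal D_\rho$ we have $|Y|\le C\rho$. We also have $|P_v|\ge e^{-C\rho^2}$ there, because the other factors of $P$ are at most $e^{C\rho^2}$. Thus $|\Lambda_0|,|\Lambda_1|\le e^{C\Omega^2}$ for $z\in\mathcal D_{\gamma\Omega}$ and $|\omega|\le\gamma\Omega$. Apply Lemma 3 for each $\omega$. After decreasing $\gamma$, both are at most $e^{-c\Omega^2}$ on that set.

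Fix $z\in\mathcal D_\rho$ with $1\le\rho\le\gamma'\Omega$, where $\gamma'$ is small. Let $\phi$ be either $F(z,\cdot)$ or $G(z,\cdot)$. Then $|\phi|\le e^{C\rho^2}$ on $|\omega|\le4\rho$. The bounds on $P_v$ and $\Lambda_0$ give $|\phi(0)|\ge e^{-C\rho^2}$. By Jensen's formula, $\phi$ has at most $C\rho^2$ zeros $a$ in $|\omega|\le2\rho$, and $|\log|\phi||$ has mean at most $C\rho^2$ on each centred circle of radius at most $2\rho$. Differentiating the Poisson–Jensen formula on $|\omega|\le2\rho$ gives

$$|\phi'/\phi|\le C\rho+\sum_a|\omega-a|^{-1}\qquad(|\omega|\le\rho).$$

Each term of the sum has area mean at most $2/\rho$ on $|\omega|\le\rho$. By Markov's inequality, there is one $\omega$ in this disc at which both choices of $\phi$ satisfy $|\phi|\ge e^{-C\rho^2}$ and $|\phi'/\phi|\le C\rho$. At that point,

$$|h_v(z)|\le\Big|\frac{\partial_\omega G}G\Big|+\Big|\frac{\partial_\omega F}F\Big|+\frac{|\Lambda_1|}{|FG|}\le C\rho+e^{C\rho^2-c\Omega^2}.$$

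The last term is at most $1$ for small $\gamma'$. Replace $\gamma$ by $\gamma'$. The induction has at most $m$ steps, so the constants remain uniform. ∎

We now use Cartan's estimate [19, Ch. I, Theorem 11]. Suppose $\phi$ is holomorphic on $|z|\le2er$, with $\phi(0)=1$ and $|\phi|\le e^M$, and let $0<\varepsilon<1$. Then $\log|\phi|\ge-M(2+\log\frac{3e}{2\varepsilon})$ on $|z|\le r$, outside finitely many discs of total radius at most $4\varepsilon r$. For $r\ge1$ it follows that

$$\log|P(z)|\ge-Cr^2\log(e/\varepsilon) \tag{S5}$$

on $|z|\le r$ outside such discs. The same holds for $g_2$.

**Lemma 5 (Stability).** *Write $\delta=\delta_\ell$ and fix a centred ball of constant radius.*

- **(A)** *On the ball, $\delta$ is within $C/\Omega$ of an affine function.*
- **(B)** *If both mixing variables have entries in $[-K,K]$, then on the ball $\delta$ is within $C\Omega^{-2}\log\Omega$ of a constant.*
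- **(C)** *If $\delta(y(x))-\kappa g(x)$ is affine in $x\in\mathbb R$ for a line as above, and $\kappa\le\kappa_0$, then $\Omega^2\le C(\log(1/\kappa)+r_g(\kappa)^2)$.*

*Proof.* Write $h=h_\ell$.

(A) Let $\mathcal Z=\{|P|<e^{-\gamma^2\Omega^2}\}$. Let $R$ be the largest power of two below $\beta\Omega$, for a small constant $\beta\le\gamma$. For $r=4,8,\dots,R$, estimate (S5) covers $\mathcal Z\cap\{|z|\le r\}$ by discs of total radius at most $Cre^{-c\Omega^2/r^2}\le r/100$. For $r>4$ keep the discs that meet $\mathcal Z\cap\{r/2\le|z|\le r\}$. For $r=4$ keep those that meet $\mathcal Z$.

Each kept disc is at distance at least $cr$ from $[0,1]$. For $r=4$ this holds because the discs are exponentially small and $|P|\ge c$ in a fixed neighbourhood of $[0,1]$. The radii sum to at most $R/50$, so some centred circle of radius in $[R/2,R]$ misses all the discs.

Let $\Gamma$ be the boundary of the region inside this circle and outside the discs. The closure of the region lies in $\mathcal D_{\gamma\Omega}$, where $|h|\le C\Omega$. For $0<x<1$, the residue theorem gives

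$$h(x)-(1-x)h(0)-xh(1)=\frac1{2\pi\mathrm i}\int_\Gamma\frac{x(x-1)h(z)}{z(z-1)(z-x)}\,dz .$$

The modulus is at most

$$C\Omega\Big(R^{-2}+\sum_{r=4,8,\dots}r^{-2}e^{-c\Omega^2/r^2}\Big)\le\frac C\Omega .$$

Since $h-\delta\circ y$ is negligible, the same bound holds for $\delta\circ y$.

Take a fixed simplex containing the ball. We have shown that $\delta$ is within $C/\Omega$ of its linear interpolant on every segment in the simplex. Each point of a face lies on a segment from a vertex to a face of lower dimension. By induction, $\delta$ is within $mC/\Omega$ of its affine interpolant at the vertices.

(B) Let $\tilde F(y,\omega)$ and $\tilde G(y,\omega)$ be $F_\ell(y,\omega)$ and $G_\ell(\Phi_{<\ell}(y),\omega)$ with their factors $e^{D_{\ell\ell}^2\omega^2/2}$ removed. For $y,\tilde y$ in the ball, put

$$\Lambda(\omega)=e^{\omega\delta(y)}\tilde F(y,\omega)\tilde G(\tilde y,\omega)-e^{\omega\delta(\tilde y)}\tilde F(\tilde y,\omega)\tilde G(y,\omega).$$

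By (S4), $|\Lambda|\le e^{-c\Omega^2}$ on the unit disc. Also, $\Lambda$ is the Laplace transform of a signed measure on $[-C,C]$ of total variation at most $C$. Its $l$-th Taylor coefficient is therefore at most $\min(e^{-c\Omega^2},C^{l+1}/l!)$ in modulus.

Take $k=\lceil c_1\Omega^2/\log\Omega\rceil$ and $\omega=\beta k$, with $c_1,\beta$ small. Splitting the series at $k$ gives

$$|\Lambda(\omega)|\le k\Omega^{2k}e^{-c\Omega^2}+C(C\beta)^k\le2e^{-k}.$$

Each of the two products in $\Lambda(\omega)$ is at least $ce^{-C\beta k}\ge e^{-k/2}$, so their ratio lies in $[1/2,2]$. The Gaussian weights defining $\tilde F$ and $\tilde G$ lie between two positive constants, since their arguments are bounded. So do $\tilde F(y,\omega)/\tilde F(\tilde y,\omega)$ and $\tilde G(y,\omega)/\tilde G(\tilde y,\omega)$. Hence $\beta k|\delta(y)-\delta(\tilde y)|\le C$.

(C) The affine function has coefficients at most $C$, so we may subtract it from $h$ without affecting the bound of Lemma 4. Then $g_2h-\kappa g_1$ is negligible. By Lemma 3 it is at most $e^{-c\Omega^2}$ on $\mathcal D_{\gamma\Omega}$, with smaller $\gamma$. Taking $\gamma^2\le c$, we obtain

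$$\kappa|g(z)|\le C\rho\quad\text{if }1\le\rho\le\gamma\Omega,\ |z|\le\rho\text{ and }|P(z)|,|g_2(z)|\ge e^{-\rho^2}. \tag{S6}$$

Suppose $g$ is entire. By (S5), there is a centred circle of radius $R\asymp\Omega$ on which (S6) applies with $\rho=\gamma\Omega$. Since $g$ has a double zero at $0$, the Schwarz lemma gives $\kappa|g(z)|\le C|z|^2/R$ inside it. Therefore $r_g(\kappa)\ge c\Omega$.

Suppose instead that $g$ has a pole $z_0$. Use (S5) with $r=|z_0|+1$ and $\varepsilon=c\kappa^2$. It yields a circle about $z_0$, of radius in $[\kappa^2,2\kappa^2]$, on which $|P|,|g_2|\ge\kappa^{C_1}$. On this circle $\kappa|g|\ge c/\kappa$. If $\gamma^2\Omega^2\ge C_1\log(1/\kappa)$, then (S6) with $\rho^2=C_1\log(1/\kappa)$ gives $c/\kappa\le C\sqrt{\log(1/\kappa)}$. This is false for $\kappa\le\kappa_0$. ∎

*Proof of Theorem 1.* Work on the event of Lemma 1. Part 1 holds because $f$ passes.

For part 2, suppose that a passing candidate $f'$ lacks a link $X^i_{t-\tau}\to X^j_t$ of strength $\kappa$. The bound on $T$ makes $J$ large, so Lemma 2 applies, with $\Omega^2=\frac12\log J$. For $x\in[-K,K]^V$, the residuals $e(w,x)$ lie in a ball of constant radius.

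In case A, (S3) and Lemma 5 give coefficients $a_v$ such that $f_j-f'_j+\sum_{v<\ell}a_ve_v$ is within $C/\Omega$ of a constant on this cube. Neither $f'_j$ nor the residuals at lags above $\tau$ depend on $x^i_{t-\tau}$, so we may drop them when taking the oscillation. What remains has the form in Definition 2(A). It involves only lags up to $\tau+p\le2p$, and hence does not involve $w$. Thus $\kappa\le C/\Omega$.

In case B the same argument, with no residual terms, gives $\kappa\le C\Omega^{-2}\log\Omega$.

In case C, vary $x^i_{t-\tau}$. Hold the other arguments of $f_j$ at the values in Definition 2(C), and all further coordinates in $V$ at zero. The varied coordinate enters $e(w,x)_{<\ell}$ only directly or through mechanisms at lags below $\tau$. These residuals therefore move along a line with bounded coefficients. Since $f'_j$ stays constant, (S3) shows that Lemma 5(C) applies.

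In every case $\log J=2\Omega^2\le C_1L(\kappa)$. By the definition of $J$, this contradicts $T\ge e^{CL(\kappa)}\log(N/\alpha)$ for large $C$. ∎

### S2.2 Optimality of the sample size

In each case, let $\mathcal M_\kappa$ be the set of models in which all links have strength $\kappa$ and (S1) holds with probability at least $1-\alpha$. At the sample size of Theorem 1, $\widehat{\mathcal G}=\mathcal G$ with probability at least $1-2\alpha$ throughout $\mathcal M_\kappa$.

**Theorem 2 (Matching lower bounds).** *Let $K$ exceed a sufficiently large absolute constant, and let $0<\kappa\le\kappa_0$. In each of the cases A, B and C, an estimator that returns $\mathcal G$ with probability at least $1-2\alpha$ throughout $\mathcal M_\kappa$ requires $T\ge e^{cL(\kappa)}\log(N/\alpha)$.*

We first show how closely a hidden driver can imitate a link.

**Lemma 6.** *Let $\delta:\mathbb R\to\mathbb R$ be $1$-Lipschitz with $\delta(0)=\delta'(0)=0$. Suppose it agrees on $(-r,r)$ with a function holomorphic and bounded by $r$ on $|z|<r$. Let $X$ and $Y-\delta(X)$ be independent $\mathcal N(0,400)$ variables. Then the law of $(X,Y)$ is within $Ce^{-cr^2}$ in total variation of a mixture with $D=I$ and $\mathbb Ee^{c|H|^2}\le C$. The constants are absolute.*

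*Proof.* We may assume that $r$ is large. The density of $(X,Y)$ is $q=e^{-\Psi}/(800\pi)$, where $\Psi(z)=(z_1^2+(z_2-\delta(z_1))^2)/800$. Put $R=\beta r$ with $\beta$ small. On $|z_1|\le R$, Cauchy's estimates give $|\delta''|\le C/r$ and $|\delta'|\le C\beta$. So the Hessian of $\Psi$ has norm at most $1/100$ on the ball of radius $R$ in $\mathbb C^2$. For real $y,\xi$ with $y+\mathrm i\xi$ in that ball,

$$|q(y+\mathrm i\xi)|\le q(y)e^{|\xi|^2/200}.$$

Let $\varphi$ now be the standard normal density on $\mathbb R^2$. For $|y|\le R/4$ and $0\le s\le1$, define

$$u(s,y)=\int_{|\xi|\le R/2}q(y+\mathrm i\sqrt s\,\xi)\varphi(\xi)\,d\xi,\qquad\mu(y)=u(1,y).$$

Set $\mu=0$ elsewhere. Then $u$ is real, $|u|\le2q$, and $u(0,y)=q(y)(1-e^{-R^2/8})$.

*Approximation.* Integrating by parts in $\xi$ leaves only a boundary term, so $|\partial_su+\frac12\nabla_y^2u|\le s^{-1/2}e^{-cR^2}$. Apply Itô's formula to a Brownian motion started at $x$, $|x|\le R/8$, and stopped on leaving $|y|\le R/4$. It leaves before time $1$ with probability at most $Ce^{-cR^2}$. Hence $|q(x)-(\mu*\varphi)(x)|\le Ce^{-cR^2}$. Both $q$ and $|\mu|*\varphi$ have mass at most $Ce^{-cR^2}$ on $|x|>R/8$. Therefore $\|q-\mu*\varphi\|_1\le Ce^{-cR^2}$.

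*Positivity.* Put $S(z)=\frac12\sum_{k=1}^2(z_k-y_k)^2-\Psi(z)$. Then $\mu(y)$ is a positive multiple of $\int_{|\xi|\le R/2}e^{S(y+\mathrm i\xi)}d\xi$. The contraction $a\mapsto y+\nabla\Psi(a)$ has a real fixed point with $|a|\le R/2$ and $|a-y|\le R/200$. At this point $\nabla S(a)=0$ and $S(a)\ge-R^2/800$.

Move the real part of the integration domain from $y$ to $a$, using Stokes' theorem. On the side surface $\operatorname{Re}S\le-R^2/9$, so the integral changes by at most $CR^2e^{-R^2/9}$. Moreover,

$$\big|S(a+\mathrm i\xi)-S(a)+|\xi|^2/2\big|\le|\xi|^2/200 .$$

Since $\int(e^{|\xi|^2/200}-1)\varphi=1/99$, the new integral has real part at least $e^{S(a)}\ge e^{-R^2/800}$. This exceeds the change for large $R$, so $\mu(y)>0$.

Normalizing $\mu$ gives the mixing law. Its moment bound follows from $\mu\le2q$. ∎

*Proof of Theorem 2.* In each case we construct two bivariate laws at total variation distance at most $\theta=e^{-cL(\kappa)}$. The law $\mu_1$ has a link of strength $\kappa$ at lag one, and $\mu_0$ has no link.

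(A) Apply Lemma 6 with $r=1/(2\kappa)$ and $\delta(x)=\kappa\min(x^2,r^2)$. Let $\mu_1$ be the law of $(X,Y)$ and $\mu_0$ the mixture. Since $\delta(1)+\delta(-1)-2\delta(0)=2\kappa$, every function $\delta(x)+ax$ has oscillation at least $\kappa$.

(B) Let $\mu_0$ be the law of $(X_{t-1},Y_t)$ in the motivating example. It is a product of two Gaussians, so it needs neither a link nor a hidden input. To obtain $\mu_1$, replace $Z$ by a variable $\tilde Z$ with the $k$-point Gauss–Hermite quadrature law, where $k=\lceil1/\kappa\rceil$. Then $|\tilde Z|\le2\sqrt k$, so the hidden inputs are bounded by $6$.

The moments $m_l$ of $Z$ and $\tilde m_l$ of $\tilde Z$ agree for $l<2k$ and vanish for odd $l$. For even $l$, the quadrature remainder formula gives $0\le\tilde m_l\le m_l\le\sqrt{l!}$. The pair $(X_{t-1},Y_t-\kappa X_{t-1})$ is a standard normal vector plus $bZ$ or $b\tilde Z$, with $|b|^2\le5\kappa$. Expand its two densities, relative to the standard normal law, in Hermite polynomials. Their squared $L^2$ distance is

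$$\sum_{l\ge2k}|b|^{2l}\frac{(m_l-\tilde m_l)^2}{l!}\le2(5\kappa)^{2k}.$$

So the total variation distance is at most $(5\kappa)^k$.

(C) Take $\mu_1$ as in Lemma 6 with $\delta=\kappa g$. It is within $Ce^{-cr_g(\kappa)^2}$ of a mixture. It is also within $C\,\mathbb E|\delta(X)|\le C\kappa$ of a product of two Gaussians. Let $\mu_0$ be the closer of these two laws.

Now form $\lfloor N/2\rfloor$ independent pairs of series, and let any remaining series be white noise. For each pair, toss a fair coin to choose $\mu_0$ or $\mu_1$. Draw $(X^i_{t-1},X^j_t)$, $1\le t\le T+1$, independently from the chosen law. Each single series is then iid and sub-Gaussian with absolute constants. Its empirical distribution function deviates by more than $s$ with probability at most $2e^{-2Ts^2}$ [20]. So all these models lie in $\mathcal M_\kappa$.

For one pair, the two data laws can be coupled to agree with probability at least $(1-\theta)^{T+1}$. The posterior factorizes over pairs. Hence any estimator finds the whole graph with average probability at most

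$$\big(1-\tfrac12(1-\theta)^{T+1}\big)^{\lfloor N/2\rfloor}\le\exp\big(-N(1-\theta)^{T+1}/6\big).$$

Success probability $1-2\alpha$ forces $(1-\theta)^{T+1}\le18\alpha/N$. Since $N/\alpha\ge200$ and $\theta\le1/2$, this gives $T+1\ge c\theta^{-1}\log(N/\alpha)$. The claim follows for small $\kappa_0$. ∎

### S2.3 Links that cannot be detected

Call a link *removable* if $f_j+\sum_{k\le\tau}a_k\cdot e_{t-k}$ does not depend on $x^i_{t-\tau}$ for some $a_1,\dots,a_\tau$.

Every other link satisfies (A) for large $K$ and some $\kappa>0$. Indeed, the coefficients with zero oscillation form an affine subspace that decreases with $K$. If these subspaces have empty intersection, one of them is empty. For that $K$ the infimum in (A) is positive, because the distance to a finite-dimensional subspace in a seminorm is attained.

**Theorem 3 (Necessity of nonlinearity).** *If a link is removable, the same observed law arises from a model without that link. The new model may have larger $d,p,K$, but they do not depend on $T$.*

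*Proof.* Let $\lambda(z)$ be the Taylor polynomial of degree $\tau$ of $\log(1-\sum_{k\le\tau}a^j_kz^k)$. A sufficiently long Taylor polynomial $1-\sum_{k\le r}a^j_kz^k$ of $e^{\lambda(z)}$ has the same first $\tau$ coefficients and no zero in $|z|\le1$. Set the other entries of $a_k$ to zero for $k>\tau$. Replace $f_j$ by $f_j+\sum_{k\le r}a_k\cdot e_{t-k}$ and keep the other mechanisms. The result is Lipschitz, has maximum lag $p'=p+r$, and lacks the link.

The new residuals are the old ones passed through a causal matrix filter with determinant $1-\sum_{k\le r}a^j_kz^k$. This filter has a bounded causal inverse. The contribution of $(\eta_t)_{t>p'}$ to the new residuals is thus a Gaussian vector with covariance at least $s^2I$, for some $s>0$ independent of $T$. It is independent of $H$, of the initial values and of the noise up to time $p'$.

In law, this vector equals $s\eta'+\zeta$, where $\eta'$ is standard white noise and $\zeta$ is an independent Gaussian vector. Take $s\eta'$ as the new noise, and absorb $\zeta$ and all remaining terms into the hidden input. ∎
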